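# DYCE: The Optimal Certified Poisoning Threshold for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified defense for offline reinforcement learning (RL) should guarantee that poisoned training data neither changes the agent's actions nor substantially lowers its return. Existing defenses compute such guarantees after training. They do not show that a near-optimal policy with a nontrivial certificate can be learned, or how large the certificate can be. We settle both questions for tabular RL. Consider $S$ states, horizon $H$ and single-policy concentrability $C$. To learn a policy that stays $\varepsilon$-optimal under $K$ poisoned trajectories, and whose action is certified unchanged at a $1-\rho$ fraction of its steps,
$$\widetilde\Theta\Big(\frac{CSH^3}{\varepsilon^2}+\frac{CSH^2K}{\rho\,\varepsilon}\Big)$$
trajectories are necessary and sufficient. Our framework, DYCE, attains this bound in polynomial time, in stochastic environments, without a simulator, and against an attacker who knows the training seed. The optimal certification term extends to general function approximation, with $S$ replaced by the log-size of the function classes for one time step. We also prove that no defense can certify arbitrary offline RL problems with polynomial overhead.

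## 1 Introduction

Offline RL learns from logged trajectories, so anyone who can edit the log can influence the agent. Wu et al. (2022) introduced COPA, the first certified defense against this threat. COPA trains subpolicies on disjoint parts of the data and lets them vote. Its certificates covered about $0.01\%$ to $0.02\%$ of the training trajectories on Atari games, and the authors suggested that this difficulty might be intrinsic. We ask: *how many poisoned trajectories can a near-optimal policy certifiably tolerate?*

**Certification Criteria.** We use COPA's two criteria, per-state action stability and a cumulative reward bound. A policy that ignores the data is perfectly stable, so we also require the reward bound to be near optimal.

**DYCE Framework.** Training proceeds by **DY**adic **CE**rtification. It fixes a variable at the middle of the horizon by a noisy optimization over the whole dataset, and then recurses on both halves. Each action depends on only $O(\log H)$ noisy choices, and most choices need little noise.

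**Technical Contributions.**

- We determine the sample complexity of certified tabular offline RL up to logarithmic factors, and attain it in polynomial time. The lower bound applies to every defense.
- Let $N_0=CSH^3/\varepsilon^2$ be the clean sample complexity. Partitioning $N$ trajectories among $\varepsilon$-optimal subpolicies can certify only $O(N/N_0)$ poisoned ones. We show that the optimal threshold is $\widetilde\Theta\big(\frac{\rho H}{\varepsilon}\cdot\frac{N}{N_0}\big)$. In particular, thresholds up to $\rho H/\varepsilon$ cost only logarithmic factors in data.
- Under general function approximation and single-policy coverage, we certify the whole decision rule of a step, at all states at once, with an optimal certification term.
- We exhibit problems that are solvable from one trajectory but need exponentially many to certify a threshold of one.

## 2 Related Work

COPA builds on partition aggregation (Levine & Feizi, 2021). Its reward certificate searches a possibly exponential tree in a deterministic environment. Liu et al. (2025) handle stochastic environments through differential privacy, a connection studied earlier by Ma et al. (2019). Neither RL defense guarantees that its policy is near optimal. Corruption-robust offline RL (Zhang et al., 2021; Ye et al., 2023) bounds the optimality gap but does not certify actions. The clean minimax rate $N_0$ is known (Li et al., 2024).

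For classification, Wang et al. (2022) conjecture that a task needing $N_0$ clean samples tolerates only $O(N/N_0)$ poisoned ones. Our result shows that the analogous statement for near-optimal offline RL is false. Hanneke et al. (2022) show that deterministic agnostic learners fail under targeted poisoning, and Chornomaz et al. (2025) show that public randomness repairs this. We adopt public randomness, and our lower bound develops their poisoned coin problem.

Several tools are borrowed. Our noisy choices are exponential mechanisms (McSherry & Talwar, 2007). Recursing on a randomly selected pivot was used by Kumabe & Yoshida (2022) to bound the average sensitivity of dynamic programs. Our scores come from the Lagrangian of the MDP linear program (Jiang & Huang, 2020; Zhan et al., 2022).

## 3 Certification Criteria of DYCE

**Offline RL.** The MDP has steps $h=1,\dots,H$ and a finite action set. At step $h$, the pair $(r_h,s_{h+1})$ is drawn from $P_h(\cdot\mid s_h,a_h)$, with $r_h\in[0,1]$. The initial distribution $d_0$ is known; otherwise, prepend a dummy step. We write $J(\pi)$ for the expected return, $Q^\pi_h$ and $V_h^\pi$ for the value functions, and $\mu_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$.

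The dataset $D$ consists of $N$ independent episodes of an unknown behavior policy, under which $(s_h,a_h)$ has law $\mu_h$. We compete with a deterministic Markov policy $\pi^*$ that is *$C$-covered*, meaning that $\mu_h^{\pi^*}\le C\mu_h$ for all $h$. The numbers $N$ and $C\ge1$ are known.

**Poisoning Attacks.** The attacker may delete trajectories and insert arbitrary ones with rewards in $[0,1]$. The poisoning size $|D\ominus\widetilde D|$ is the size of the multiset symmetric difference. A replacement therefore counts as two.

**Certification Goal.** A protocol maps a dataset and a training seed $\omega$ to a policy $\mathcal M(D,\omega)$. The policy chooses $a_h$ as a function of $s_{1:h}$ and test-time coins $\xi$, and $J$ averages over $\xi$. The variables $D,\omega,\xi$ are independent.

**Definition 1 (Per-State Action Stability).** Step $h$ of an episode of $\mathcal M(D,\omega)$ is *$K$-stable* if $\mathcal M(\widetilde D,\omega)$ takes the same action on $(s_{1:h},\xi)$ whenever $|D\ominus\widetilde D|\le K$. The *stability ratio* is the expected fraction of $K$-stable steps.

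Here the attacker may choose $\widetilde D$ after seeing the data, the seed, the coins and the test episode.

**Definition 2 (Cumulative Reward Bound).** A number $\underline J_K$ is a *valid reward bound* if $J(\mathcal M(\widetilde D,\omega))\ge\underline J_K$ whenever $|D\ominus\widetilde D|\le K$.

**Definition 3 (Certified Sample Complexity).** Consider all instances with $S$ states, $A$ actions, horizon $H$ and a $C$-covered optimal policy $\pi^*$. Let $N^*(\varepsilon,\rho,K)$ be the least $N$ for which some protocol, on every such instance, has stability ratio at least $1-\rho$ and satisfies
$$\mathbb E\inf_{|D\ominus\widetilde D|\le K}J(\mathcal M(\widetilde D,\omega))\ge J(\pi^*)-\varepsilon .$$

## 4 Certification Process of DYCE

**Overview of Theoretical Results.** Our main theorem is the following. Tildes hide factors polylogarithmic in all parameters, including $A$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $S,A,H\ge2$, $C\ge4$, $0<\varepsilon\le cH$, $0<\rho\le1/25$ and integers $K\ge1$,*
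$$N^*(\varepsilon,\rho,K)=\widetilde\Theta\Big(\frac{CSH^3}{\varepsilon^2}+\frac{CSH^2K}{\rho\,\varepsilon}\Big).$$
*The upper bound is attained by a polynomial-time protocol that also computes both certificates.*

We give two protocols, DYCE-F for function approximation and DYCE-T for tabular MDPs. Proofs are in Appendix A.

| Protocol | Per-state action | Cumulative reward | Analysis (Theorem 5) |
|---|---|---|---|
| DYCE-F | Theorem 2(a) | Theorem 3 | certification term tight up to logarithms |
| DYCE-T | Theorem 2(b) | Theorem 4 | both terms tight up to logarithms |

### 4.1 Dyadic Training Protocol

Both protocols approximately maximize a score
$$\sum_{h=1}^{H'}\phi_h(z_{h-1},z_h;D),\qquad H'\in\{H,H+1\},$$
with $z_0$ and $z_{H'}$ fixed. Inserting or deleting one trajectory changes each $\phi_h$ by at most $\Delta$.

Let $\Phi_{ij}(z_i,z_j)$ be the maximum of $\sum_{h=i+1}^j\phi_h$ over the intermediate variables. Let $\Phi(D)=\Phi_{0H'}(z_0,z_{H'})$ be the optimal score.

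Bisect $[0,H']$ recursively, splitting each interval $[i,j]$ of length at least two at $k=\lfloor(i+j)/2\rfloor$. Once $z_i$ and $z_j$ are fixed, we select $z_k$ using the objective and temperature
$$g_k(z)=\Phi_{ik}(z_i,z)+\Phi_{kj}(z,z_j),\qquad T_k=(j-i)\Delta/\gamma ,$$
where $\gamma\in(0,1]$ is set below. Put $\ell=\lceil\log_2(H+1)\rceil$. The construction has three properties.

- **(P1)** For fixed $z_i,z_j$, poisoning of size $K$ changes $g_k/T_k$ by at most $\gamma K$.
- **(P2)** The pair $(z_{h-1},z_h)$ is determined by the selections at the intervals containing $[h-1,h]$. There are at most $\ell$ of these, and we call them the *path of $h$*.
- **(P3)** We have $\sum_kT_k\le H'\ell\Delta/\gamma$, and every outcome satisfies
$$\Phi(D)-\sum_h\phi_h(z_{h-1},z_h;D)=\sum_k\big(\max g_k-g_k(z_k)\big).$$

The inequality in (P3) holds because intervals on one level have disjoint interiors. The identity holds because its $k$-th summand is $\Phi_{ij}-\Phi_{ik}-\Phi_{kj}$, so the sum telescopes.

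### 4.2 Selection Protocols: DYCE-F, DYCE-T

Fix a stability parameter $L\in(0,1]$ and a confidence parameter $\delta\in(0,1)$.

**Function Approximation (DYCE-F).** The state space is arbitrary. For each step we are given three finite classes: deterministic decision rules $\Pi_h$, weights $\mathcal W_h$ with values in $[0,C]$, and critics $\mathcal F_h$ with values in $[0,H]$. Set $\mathcal W_0=\{1\}$ and define
$$d=\max_h\log\frac{4H|\Pi_h||\mathcal W_h|}{\delta},\qquad \iota=\max_h\log\frac{4H|\Pi_h||\mathcal W_h||\mathcal W_{h-1}||\mathcal F_h|}{\delta},\qquad\kappa=H\sqrt{\frac{8C\iota}{N}} .$$
Assume $N\ge8C\iota$, so that $\kappa\le H$.

Take $H'=H+1$, $\phi_{H+1}=0$, and $z_h=(\pi_h,w_h)\in\Pi_h\times\mathcal W_h$ for $1\le h\le H$. For a trajectory $\tau$ and a critic $f$, let
$$X=w_{h-1}(s_{h-1},a_{h-1})\,f(s_h,\pi_h(s_h))+w_h(s_h,a_h)\big(r_h-f(s_h,a_h)\big),$$
$$Y=w_{h-1}(s_{h-1},a_{h-1})+w_h(s_h,a_h),$$
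where $w_0\equiv1$. The score is
$$\phi_h=\min_{f\in\mathcal F_h}\frac1N\sum_{\tau\in D}(X-\kappa Y).$$
Since $|X-\kappa Y|\le2HY\le4CH$, we may take $\Delta=4CH/N$.

Set $\gamma=L/(2\ell)$. The seed consists of independent standard Gumbel variables $G_{k,z}$. The protocol selects
$$z_k=\arg\max_z\{g_k(z)/T_k+G_{k,z}\}$$
and outputs the deterministic policy $(\pi_1,\dots,\pi_H)$. Dynamic programming implements it in time polynomial in $N$, $H$ and the class sizes.

**Tabular MDPs (DYCE-T).** Enumerating all tabular rules would take exponential time, so we select continuous state flows instead. First round all rewards down to multiples of $1/N$. Let
$$\mathcal V=[0,H]^S,\qquad\mathcal P=\Big\{p\in\mathbb R_{\ge0}^{S\times A}:\sum_ap(s,a)\le1\text{ for all }s\Big\}.$$
For $u,v\in\mathcal V$ and $p\in\mathcal P$, define
$$q_h(s,a;u,v)=\frac{4C}N\sum_{\tau\in D:\,(s_h,a_h)=(s,a)}\big(r_h+v(s_{h+1})-u(s)\big),$$
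$$\mathcal L_h(x,x',p,u,v)=\langle x,u\rangle-\langle x',v\rangle+\sum_{s,a}p(s,a)\,q_h(s,a;u,v),$$
$$\phi_h(x,x')=\min_{u,v\in\mathcal V}\max_{p\in\mathcal P}\mathcal L_h(x,x',p,u,v).$$
Take $H'=H$, $z_0=d_0$, $z_H=0$, and $z_k\in[0,4C]^S$ otherwise. We may take $\Delta=8CH/N$. Set $\gamma=L/(4\ell+14)$, $T=\Delta/\gamma$ and $\zeta=1/(AN)$. The protocol has four stages.

1. In dyadic order, draw each $z_k$ with density proportional to $e^{g_k/T_k}$.
2. For each $h$, draw $(u,v)\in\mathcal V^2$ with density proportional to $e^{-\Psi_h/T}$, where
$$\Psi_h(u,v)=\langle z_{h-1},u\rangle-\langle z_h,v\rangle+T\sum_s\log\Big(1+\sum_ae^{q_h(s,a;u,v)/T}\Big).$$
Set $p_h(s,a)=e^{q_h(s,a;u,v)/T}\big/\big(1+\sum_be^{q_h(s,b;u,v)/T}\big)$.
3. Let $\hat p_h$ be the average of $p_h$ over polynomially many independent runs of stages 1 and 2. With $n_h(s,a)$ the number of visits to $(s,a)$ at step $h$ in the data, set
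$$y_h(s,a)=\big(\hat p_h(s,a)+\zeta\big)\big(n_h(s,a)+1/\gamma\big).$$
4. At test time, play $\arg\max_a\{\log y_h(s_h,a)+\xi_{h,a}\}$, where the $\xi_{h,a}$ are independent standard Gumbel variables.

### 4.3 Certification of Per-State Action Stability

The *margin* of a noisy maximization is the gap between its two largest noisy values, or $\infty$ if there is only one candidate.

**Theorem 2.**

*(a) For DYCE-F and any dataset $D$, let $m_h$ be the smallest margin on the path of $h$. Let $\overline K_h$ be the largest integer with $2\gamma\overline K_h<m_h$. Every $\widetilde D$ with $|D\ominus\widetilde D|\le\overline K_h$ yields the same rule $\pi_h$. Moreover, $\Pr_\omega(\overline K_h<K)\le LK$ for all $K$.*

*(b) DYCE-T runs in time $\mathrm{poly}(S,A,H,N,C,1/L,\log(1/\delta))$. Outside an event of probability $\delta/2$ over $\omega$, the following holds for every dataset of size $N$, every step and every state. Let $\overline K_h\le N$ be the largest integer such that $L\overline K_h$ is below the margin in stage 4. Then the step is $\overline K_h$-stable, and $\Pr_\xi(\overline K_h<K)\le LK$ for all $K\le N$.*

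*Remark.* The theorem makes no statistical assumption on the data. Part (a) covers every state, including states containing a backdoor trigger. By a union bound, all $H$ steps are certified together with probability at least $1-HLK$.

### 4.4 Certification of Cumulative Reward Bound

For DYCE-F we assume value and weight realizability.

**Assumption 1.** For every $\pi\in\prod_h\Pi_h$ and every $h$, some $f\in\mathcal F_h$ has $\|f-Q_h^\pi\|_\infty\le H/N$. Also $\pi^*\in\prod_h\Pi_h$, and for every $h$ some $w\in\mathcal W_h$ has $\|w-w^*_h\|_\infty\le C/N$, where $w_h^*=\mathrm d\mu_h^{\pi^*}/\mathrm d\mu_h$.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, for all $K$ the number*
$$\underline J_K=\Phi(D)-2H\kappa-2HK\Delta-8dH\ell^2\Delta/L$$
*is a valid reward bound for DYCE-F, and*
$$\underline J_K\ge J(\pi^*)-29H^2\sqrt{\frac{C\iota}N}-\frac{8CH^2K}N-\frac{32\,CdH^2\ell^2}{LN}.$$

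*Remark.* With $L=\rho/K$, accuracy $\varepsilon$ and stability ratio $1-\rho$ are reached at
$$N=O\Big(\frac{C\iota H^4}{\varepsilon^2}+\frac{CdH^2\ell^2K}{\rho\,\varepsilon}\Big).$$
Here $d$ measures the classes of a single step. The same analysis with one noisy selection of the entire policy would give $Hd$ in place of $\ell^2d$.

**Theorem 4.** *Let $\iota=S\log((A+1)(N+1))+\log(6H/\delta)$ and $\varepsilon_0=\sqrt{C\iota H^3/N}$. Suppose $N\ge4C\iota H$. With probability at least $1-\delta$, for all $K\le N$ the number*
$$\underline J_K=\Phi(D)-9\varepsilon_0-2HK\Delta-SHT\big(\ell+6+\log(A+1)\big)$$
*is a valid reward bound for DYCE-T, and*
$$\underline J_K\ge J(\pi^*)-O\Big(\varepsilon_0+\frac{CH^2K}N+\frac{CSH^2\ell(\ell+\log A)}{LN}\Big).$$
*The bound is computed by one linear program.*

## 5 Tightness of the Certification

The lower bound needs accuracy only on clean data, and it does not require the protocol to compute any certificate.

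**Theorem 5.** *Take the parameter range of Theorem 1 with $c=1/12288$. Suppose that, on every instance in Definition 3, a protocol has stability ratio at least $1-\rho$ and satisfies $\mathbb EJ(\mathcal M(D,\omega))\ge J(\pi^*)-\varepsilon$. Then*
$$N=\Omega\Big(\frac{CSH^3}{\varepsilon^2}+\frac{CSH^2K}{\rho\,\varepsilon}\Big).$$

*Proof of Theorem 1.* The lower bound is Theorem 5. For the upper bound, run DYCE-T with $L=\rho/(2K)$ and $\delta=\min\{\rho/2,\varepsilon/(2H)\}$. Theorem 2(b) gives stability ratio at least $1-\rho$. For $N$ of the stated order, Theorem 4 gives a valid $\underline J_K\ge J(\pi^*)-\varepsilon/2$ with probability at least $1-\delta$. The failure event costs at most $\delta H\le\varepsilon/2$. ∎

*Remark.* Two-action tabular instances satisfy Assumption 1 with grid classes and $d=O(S\log(NH/\delta))$. Hence the certification term of DYCE-F is also optimal up to logarithms.

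COPA is designed to wrap any offline RL algorithm. The next result shows that no such wrapper can always preserve performance and certify most steps with polynomially many trajectories.

**Proposition 6.** *For even $H$ there is a family of deterministic two-action MDPs, with behavior policies, in which copying any one logged trajectory is optimal. For every protocol and every $N$, some member of the family satisfies*
$$\Pr\big(\text{the episode has positive return and at least }3H/4\text{ of its steps are }1\text{-stable}\big)\le Ne^{-H/8}+(N^2+1)2^{-H/2}.$$

## 6 Conclusions

Once the data suffice for clean learning, a near-optimal tabular policy can be certified against a $\widetilde\Theta(\rho\varepsilon/(CSH^2))$ fraction of poisoned trajectories, and no defense does better in the worst case. The same certification cost governs general function approximation.

Several questions remain. The statistical term of DYCE-F exceeds the tabular lower bound by a factor $H$. We do not know whether certifying all steps jointly requires the extra factor $H$ from the union bound. Our lower bound uses step-dependent transitions. Finally, DYCE-F enumerates its classes and DYCE-T has a large polynomial running time, so practical versions remain to be developed.

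## A Proofs

### A.1 Two Lemmas

**Lemma 7.** *Add independent standard Gumbel variables to finitely many reals $b_i$. Index $i$ wins with probability proportional to $e^{b_i}$, and the margin is at most $x\ge0$ with probability at most $x$.*

*Proof.* The first statement is the Gumbel-max identity. Index $i$ wins by more than $x$ exactly when it still wins after $b_i$ is lowered by $x$. By the identity, this has probability at least $e^{-x}\Pr(i\text{ wins})$. Summing over $i$, the margin exceeds $x$ with probability at least $e^{-x}\ge1-x$. ∎

The second conclusion of the next lemma is standard (cf. Kalai & Vempala, 2006).

**Lemma 8.** *Let $\Psi$ be convex and Lipschitz on a box in $\mathbb R^m$, and let $U$ have density proportional to $e^{-\Psi/T}$ there. For every $u^0$ in the box, $\mathbb E\langle\nabla\Psi(U),U-u^0\rangle\le mT$. Consequently $\mathbb E\Psi(U)\le\min\Psi+mT$.*

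*Proof.* Integrate by parts in coordinate $j$, whose range is $[a,b]$:
$$\int_a^b(u_j-u_j^0)\frac{\partial_j\Psi}{T}e^{-\Psi/T}\,\mathrm du_j=\int_a^be^{-\Psi/T}\,\mathrm du_j-\Big[(u_j-u_j^0)e^{-\Psi/T}\Big]_a^b .$$
The bracket is nonnegative. Integrate over the other coordinates and sum over $j$. The consequence follows from $\Psi(U)-\Psi(u^0)\le\langle\nabla\Psi(U),U-u^0\rangle$. ∎

### A.2 Per-State Action Certification

*Proof of Theorem 2(a).* Let $|D\ominus\widetilde D|\le\overline K_h$ and descend the path of $h$. If the earlier selections agree, then (P1) shows that every noisy value at the next selection moves by at most $\gamma\overline K_h<m_h/2$. Its winner is therefore unchanged. By (P2), $\pi_h$ is unchanged.

Each selection uses fresh Gumbel variables. Lemma 7 and a union bound over the path give $\Pr(m_h\le2\gamma K)\le2\gamma K\ell=LK$. ∎

*Proof of Theorem 2(b).* Let $\bar p_h=\mathbb Ep_h\in\mathcal P$ under exact sampling in stages 1 and 2.

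**Implementation.** Each $\phi_h$ is a minimum of affine functions of $(x,x')$. It is therefore jointly concave, and it is $H$-Lipschitz in the $\ell_1$ norm. Hence $g_k$ is concave and $2H$-Lipschitz.

By the minimax theorem, $\phi_h=\max_p\min_{u,v}\mathcal L_h$. The inner minimum is the constant term plus $H\sum_j\min\{0,c_j\}$, where the coefficients $c_j$ of $(u,v)$ are linear in $(x,x',p)$. Thus $g_k$ and $\Phi$ are values of polynomial-size linear programs. The function $\Psi_h$ is explicit and convex, with polynomially bounded Lipschitz constant.

We use the following result (Bassily et al., 2014, Section 6). Given an evaluation oracle for a concave $B$-Lipschitz function $f$ on a cube of side $R$ in $\mathbb R^m$, one can sample the density proportional to $e^f$ to total variation error $t$ in time $\mathrm{poly}(m,BR,1/t)$.

One run makes at most $2H$ draws. Taking $t=\gamma\zeta/(8H)$ biases each $p_h(s,a)$ by at most $\gamma\zeta/4$. After rounding, there are $\exp(O(NH\log(2SAN)))$ datasets of size at most $2N$. By Hoeffding's inequality and a union bound, polynomially many runs ensure that, with probability at least $1-\delta/2$ over $\omega$,
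$$|\hat p_h(s,a)-\bar p_h(s,a)|\le\gamma\zeta/2\quad\text{for all }h,s,a\text{ and all these datasets.}\tag{1}$$

**Stability.** Let $1\le|D\ominus\widetilde D|=K\le N$. By (P2), $\bar p_h(s,a)$ is the integral of a product of at most $\ell+2$ factors: the conditional densities on the path of $h$, the density of $(u,v)$, and $p_h(s,a)$.

In each factor the exponents move by at most $\gamma K$. After normalization, each factor changes by a multiple in $[e^{-2\gamma K},e^{2\gamma K}]$. So $\log(\bar p_h+\zeta)$ changes by at most $2(\ell+2)\gamma K$.

By (1), replacing $\bar p_h$ with $\hat p_h$ adds an error of at most $\gamma$ for each of the two datasets. Also, $\log(n_h+1/\gamma)$ changes by at most $\gamma K$. In total, $\log y_h$ changes by at most $(2\ell+7)\gamma K=LK/2$.

The action is therefore unchanged if the margin exceeds $LK$. By Lemma 7, this fails with probability at most $LK$. The bound also applies along a test episode, because $s_h$ is independent of the coins of step $h$. ∎

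### A.3 Cumulative Reward Certification for DYCE-F

*Proof of Theorem 3.* Fix $h,w_{h-1},w_h,\pi_h,f$. Put $Z=X-\kappa Y$ and $\lambda=\kappa/(8CH^2)$. Since $|Z|\le2HY$ and $Y\le2C$, we have $|\lambda Z|\le1$ and $\lambda^2Z^2\le\lambda\kappa Y$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives
$$\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EX},\qquad\mathbb Ee^{-\lambda Z}\le e^{-\lambda\mathbb EX+2\lambda\kappa\mathbb EY}.$$
Note that $\iota/(\lambda N)=\kappa$. By Chernoff's bound and a union bound, with probability at least $1-\delta/2$, all choices satisfy
$$\mathbb EX-2\kappa\mathbb EY-\kappa\le\frac1N\sum_{\tau\in D}Z\le\mathbb EX+\kappa.\tag{2}$$
Since $\Pr(|G_{k,z}|>d)\le2e^{-d}$, all Gumbel variables lie in $[-d,d]$ with probability at least $1-\delta/2$. Assume both events. We will also use $2CH/N\le\kappa$.

**The score is pessimistic.** Fix any assignment $z$, with policy $\pi$. Substitute $f=Q_h^\pi$ at each step and regroup by weight. The sum of $\mathbb EX$ over the steps is
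$$J(\pi)+\sum_h\mathbb E\big[w_h(s_h,a_h)\big(r_h+V^\pi_{h+1}(s_{h+1})-Q_h^\pi(s_h,a_h)\big)\big]=J(\pi).$$
Replacing $Q_h^\pi$ by its approximation in $\mathcal F_h$ changes each term by at most $2CH/N$. So (2) yields
$$\sum_h\phi_h(z_{h-1},z_h;D)\le J(\pi)+2H\kappa.\tag{3}$$

**The comparator scores well.** With the rule $\pi^*_h$ and the exact weights, the two terms involving $f$ cancel in expectation. Thus $\mathbb EX=\mathbb E_{\pi^*}r_h$ for every $f$. With the approximate weights, $\mathbb EX\ge\mathbb E_{\pi^*}r_h-\kappa$ and $\mathbb EY\le3$. By (2),
$$\Phi(D)\ge J(\pi^*)-8H\kappa.\tag{4}$$

**Poisoned data.** Let $\tilde z$ be the output on $\widetilde D$, where $|D\ominus\widetilde D|\le K$. Each selection loses at most $2dT_k$. By (P3), the score of $\tilde z$ on $\widetilde D$ is at least $\Phi(\widetilde D)-8dH\ell^2\Delta/L$.

Passing from $\widetilde D$ to $D$ changes this score, and also $\Phi$, by at most $HK\Delta$. Now (3) shows that $\underline J_K$ is valid, and (4) gives its lower bound. ∎

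### A.4 Cumulative Reward Certification for DYCE-T

*Proof of Theorem 4.* We work in the MDP with rounded rewards. Its returns are lower by at most $H/N$, which preserves validity and is absorbed into $O(\varepsilon_0)$.

For $p\in\mathcal P^H$ and $V\in\mathcal V^{H+1}$, define
$$\Gamma(p,V;D)=\langle d_0,V_1\rangle+\sum_{h,s,a}p_h(s,a)\,q_h(s,a;V_h,V_{h+1}).$$
Since $z_0=d_0$ and $z_H=0$, every assignment $z$ satisfies
$$\sum_h\mathcal L_h(z_{h-1},z_h,p_h,V_h,V_{h+1})=\Gamma(p,V;D).\tag{5}$$

**Step 1: the averaged solution is near optimal.** We claim that, for every dataset $\widetilde D$ with averaged solution $\bar p$, and every $V$,
$$\Gamma(\bar p,V;\widetilde D)\ge\Phi(\widetilde D)-SHT\big(\ell+2+\log(A+1)\big).\tag{6}$$
Lemma 8 applied to $-g_k$, together with (P3), gives $\mathbb E\sum_h\phi_h\ge\Phi(\widetilde D)-SH\ell T$.

Condition on $z$ and omit it from the notation. Let $U=(u,v)$ be the draw in stage 2. Then $\Psi_h(U)-\mathcal L_h(p_h,U)$ is $T$ times a sum of $S$ entropies, each at most $\log(A+1)$. Also $\Psi_h(U)\ge\max_p\mathcal L_h(p,U)\ge\phi_h$.

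The function $\mathcal L_h(p_h,\cdot)$ is affine with gradient $\nabla\Psi_h(U)$. For $u^0=(V_h,V_{h+1})$ we therefore have
$$\mathcal L_h(p_h,u^0)\ge\phi_h-ST\log(A+1)-\langle\nabla\Psi_h(U),U-u^0\rangle.$$
By Lemma 8, the inner product has mean at most $2ST$. Take expectations, sum over $h$, and use (5) and the fact that $\Gamma$ is affine in $p$. This proves (6).

**Step 2: concentration.** Put $\lambda=\sqrt{C\iota/(NH)}\le1/(2H)$. Then $\lambda H^2=CH\iota/(\lambda N)=\varepsilon_0$. For $\sigma=\pm\lambda$, define
$$\mathcal B_h^\sigma v(s,a)=\sigma^{-1}\log\mathbb E\big[e^{\sigma(r_h+v(s_{h+1}))}\mid s_h=s,a_h=a\big].$$
We claim that with probability at least $1-\delta/2$, for all $h$, $p\in\mathcal P$, $v\in\mathcal V$ and both signs,
$$\sigma\sum_{\tau\in D}p(s_h,a_h)\big(r_h+v(s_{h+1})-\mathcal B_h^\sigma v(s_h,a_h)\big)\le2\iota,\tag{7}$$
$$\sum_{s,a}p(s,a)\big(N\mu_h(s,a)/2-n_h(s,a)\big)\le\iota.\tag{8}$$
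By linearity, it suffices to treat the $(A+1)^S$ vertices of $\mathcal P$, which are $0/1$-valued. For a vertex and a fixed $v$, the exponential of the left side of (7) has mean one. The exponential of the left side of (8) has mean at most one, since a binomial variable $B$ satisfies $\mathbb Ee^{-B}\le e^{-\mathbb EB/2}$. So each left side exceeds $\iota$ with probability at most $e^{-\iota}$.

Take a union bound with $v$ ranging over the grid of spacing $H/N$. The operator $\mathcal B_h^\sigma$ is $1$-Lipschitz in the supremum norm, so moving off the grid changes (7) by at most $\lambda H\le\iota$. This proves the claim. From now on assume (1), (7) and (8).

**Step 3: the optimal score is large.** We show that
$$\Phi(D)\ge J(\pi^*)-13\varepsilon_0.\tag{9}$$
Given $p\in\mathcal P^H$, for $1\le h<H$ set
$$z_h(s')=\frac{4C}N\sum_{\tau\in D}p_h(s_h,a_h)\mathbf 1[s_{h+1}=s']\in[0,4C].$$
Then $\mathcal L_h(z_{h-1},z_h,p_h,u,v)$ does not depend on $v$ for $h<H$, and it is nondecreasing in $v$ for $h=H$. Choose $V_{H+1}=0$, and let $V_h$ minimize this function over $u$. Equation (5) gives $\Phi(D)\ge\Gamma(p,V;D)$. By the minimax theorem,
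$$\Phi(D)\ge\max_p\min_V\Gamma=\min_V\max_p\Gamma.$$

Now fix any $V$, and put
$$e_h(s)=\big(\mathcal B_h^{-\lambda}V_{h+1}(s,\pi_h^*(s))-V_h(s)\big)_+\le H+1.$$
Choose $p_h(s,a)=\mathbf 1[a=\pi_h^*(s),\ e_h(s)>0]$. Apply (7) to $p_h$, and apply (8) to $\mathbf 1[a=\pi_h^*(s)]\,e_h(s)/(H+1)$. Using coverage and $H+1\le1/\lambda$, we obtain
$$\sum_{s,a}p_hq_h\ge\frac{4C}N\Big(\frac N2\sum_s\mu_h(s,\pi_h^*(s))e_h(s)-\frac{3\iota}\lambda\Big)\ge2\,\mathbb E_{\pi^*}e_h(s_h)-\frac{12\varepsilon_0}H .$$
With $\bar e=\sum_h\mathbb E_{\pi^*}e_h(s_h)$, it follows that $\max_p\Gamma\ge\langle d_0,V_1\rangle+2\bar e-12\varepsilon_0$.

The function $t\mapsto e^{-\lambda t}$ is $\lambda$-Lipschitz on $[0,\infty)$, so
$$e^{-\lambda V_h(s)}\le\mathbb E_{\pi^*}\big[e^{-\lambda r_h}e^{-\lambda V_{h+1}(s_{h+1})}\mid s_h=s\big]+\lambda e_h(s).$$
Let $R=\sum_hr_h$, and note that $e^{-\lambda R}\ge1/2$. Iterating the last display gives
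$$\mathbb Ee^{-\lambda V_1(s_1)}\le\mathbb E_{\pi^*}e^{-\lambda R}+\lambda\bar e\le(1+2\lambda\bar e)\,\mathbb E_{\pi^*}e^{-\lambda R}.$$
Take logarithms. Jensen's inequality on the left and Hoeffding's lemma on the right give $\langle d_0,V_1\rangle+2\bar e\ge J(\pi^*)-\lambda H^2/8$. This proves (9).

**Step 4: the poisoned policy has high return.** Let $|D\ominus\widetilde D|\le K\le N$. In this step, $\bar p$, $y$ and the counts $\tilde n$ refer to $\widetilde D$. By Lemma 7, the output acts as the Markov policy $\tilde\pi_h(a\mid s)\propto y_h(s,a)$. Define
$$V_{H+1}=0,\qquad Q_h=\mathcal B_h^\lambda V_{h+1},\qquad V_h(s)=\sum_a\tilde\pi_h(a\mid s)Q_h(s,a).$$
These functions take values in $[0,H]$. Repeated use of Jensen's inequality gives $e^{\lambda\langle d_0,V_1\rangle}\le\mathbb E_{\tilde\pi}e^{\lambda R}$. Hoeffding's lemma then gives $\langle d_0,V_1\rangle\le J(\tilde\pi)+\varepsilon_0/8$.

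The contribution of step $h$ to $\Gamma(\bar p,V;\widetilde D)$ is
$$\frac{4C}N\sum_{\tau\in\widetilde D}\bar p_h(s_h,a_h)\big(r_h+V_{h+1}(s_{h+1})-Q_h(s_h,a_h)\big)+\frac{4C}N\sum_{s,a}\bar p_h\tilde n_h\,(Q_h-V_h).$$
The first term is at most $8\varepsilon_0/H+K\Delta$, because (7) is uniform in $p$ and $v$.

For the second term, note that $\sum_ay_h(Q_h-V_h)=0$ at every state. By (1),
$$0\le y_h-\bar p_h\tilde n_h\le\bar p_h/\gamma+2\zeta(\tilde n_h+1/\gamma).$$
The right side sums over $(s,a)$ to at most $7S/\gamma$. So the second term is at most $(4CH/N)(7S/\gamma)\le4ST$. Summing over $h$,
$$\Gamma(\bar p,V;\widetilde D)\le J(\tilde\pi)+9\varepsilon_0+HK\Delta+4SHT.$$
Together with (6) and $\Phi(\widetilde D)\ge\Phi(D)-HK\Delta$, this gives $J(\tilde\pi)\ge\underline J_K$. The lower bound on $\underline J_K$ follows from (9) and $T=O(CH\ell/(LN))$. ∎

### A.5 Lower Bound for All Protocols

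*Proof of Theorem 5.*

**The instances.** There are $m=S-1$ live states with reward one and an absorbing sink with reward zero. The initial state is uniform over the live states. Put $\beta=1/(4H)$ and $\alpha=6144\,\varepsilon/H\le1/2$. Draw the parameters $\theta_{h,s}$ independently and uniformly from $[-\alpha,\alpha]$.

At step $h$ in live state $s$, action $1$ leads to the sink with probability $\beta(1+\theta_{h,s})$. Every other action does so with probability $\beta$. Otherwise the state stays at $s$. Under any policy,
$$1/(2m)\le\Pr(s_h=s)\le1/m.\tag{10}$$

In live states, the behavior policy plays action $1$ with probability $2/C$ and action $0$ otherwise. The optimal policy plays $1$ if $\theta_{h,s}<0$ and $0$ otherwise. Both play $0$ in the sink. Coverage holds at live states by (10) and $C\ge4$. It holds at the sink because the optimal policy minimizes the probability of being there.

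An episode at live state $s$ has history $(s,\dots,s)$. Given $(\omega,\xi)$, the indicator that the protocol plays $1$ at $(h,s)$ is therefore a function $b_{h,s}(D)$.

Choose a *target* $(h,s)$ uniformly, with $s$ live and $h\le H_0=\lfloor H/2\rfloor$. Write $b$ and $\theta$ for its decision and parameter. Call the decision *wrong* if $b\ne\mathbf 1[\theta<0]$.

A wrong decision has action gap $\beta|\theta|V^{\pi^*}_{h+1}(s)\ge|\theta|/16$. The performance difference identity, (10) and $H_0\ge H/3$ give
$$\varepsilon\ge\frac H{96}\,\mathbb E\big[|\theta|\,\mathbf 1[\text{wrong}]\big].$$
Splitting on whether $|\theta|\le\alpha/8$, we get
$$\Pr(\text{wrong})\le\frac18+\frac{768\,\varepsilon}{H\alpha}=\frac14.\tag{11}$$

**The statistical term.** Condition on the target, $|\theta|$ and all other parameters. Compare the data laws for the two signs of $\theta$. A trajectory plays action $1$ at the target with probability at most $2/(Cm)$. The Bernoulli divergence there is at most $(2\beta\alpha)^2/(\beta/4)=4\alpha^2/H$.

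By the chain rule, the total KL divergence is at most $8N\alpha^2/(CmH)$. Pinsker's inequality and (11) force this bound to be at least $1/2$. Hence $N=\Omega(CSH^3/\varepsilon^2)$.

**The certification term.** Generate each logged trajectory from an initial state, a sequence of planned actions, and one uniform variable per step. It falls into the sink when that variable is below the current falling probability.

Call a trajectory *pivotal* if it plays action $1$ at the target and its uniform variable there lies in $I=(\beta(1-\alpha),\beta(1+\alpha))$. Being pivotal does not depend on $\theta$. The number $M$ of pivotal trajectories satisfies
$$\mathbb EM\le\overline M:=\frac{N\alpha}{CmH}.$$

Let $\mathcal G$ reveal all the randomness, including $(\omega,\xi)$ and the pivotal set, except $\theta$ and the values of the $M$ pivotal uniform variables. Let it also reveal the relative order of those values.

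Given $\mathcal G$, the dataset is one of $D_0,\dots,D_M$, where in $D_j$ exactly the first $j$ pivotal trajectories fall at the target. Consecutive datasets differ by one replacement. The threshold $\beta(1+\theta)$ is one more independent uniform point of $I$. So the actual index $j$ is uniform on $\{0,\dots,M\}$.

The sign of $\theta$ is independent of $\mathcal G$. If $b(D_0)=\dots=b(D_M)$, the decision is therefore wrong with conditional probability $1/2$. By (11), the sequence is constant with probability at most $1/2$. Markov's inequality then shows that, with probability at least $1/4$, it is nonconstant and $1\le M\le4\overline M$.

On this event, pick $t$ with $b(D_t)\ne b(D_{t+1})$. Call $j$ *unstable* if poisoning of size $K$ can change $b(D_j)$. At least $\min\{K/2,M+1\}$ indices are unstable:

- If $K\ge2$, put $k=\lfloor K/2\rfloor$. For every $j\in[t+1-k,t+k]\cap[0,M]$, the dataset $D_j$ is within distance $K$ of both $D_t$ and $D_{t+1}$. There are at least $\min\{k+1,M+1\}$ such indices.
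- If $K=1$, delete the trajectory on which $D_t$ and $D_{t+1}$ differ. The resulting decision disagrees with one of the two, so $t$ or $t+1$ is unstable.

Since $M+1\le8\overline M$, the target decision is unstable with probability at least $\frac14\min\{1,K/(16\overline M)\}$. Inequality (10) holds whatever policy is learned, so
$$\rho\ge\frac{H_0}{2H}\cdot\frac14\min\Big\{1,\frac K{16\overline M}\Big\}\ge\frac1{24}\min\Big\{1,\frac K{16\overline M}\Big\}.$$
As $\rho\le1/25$, we get $\overline M\ge K/(384\rho)$. That is, $N=\Omega(CSH^2K/(\rho\varepsilon))$. ∎

### A.6 Impossibility of a Universal Wrapper

*Proof of Proposition 6.* The state is the binary string of past actions. Draw $m=2^{H/2}$ independent uniform strings $x_1,\dots,x_m\in\{0,1\}^H$. The last reward is one if the full action string is among them, and all other rewards are zero. The behavior policy follows $x_j$ for a uniform index $j$. Copying any logged trajectory is thus optimal.

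Let $j_1,\dots,j_N$ be the logged indices. They are distinct except with probability at most $N^2/m$. Condition on distinct indices.

The test episode is determined by $(D,\omega,\xi)$, so it is independent of the strings whose indices were not logged. It equals one of them with probability at most $m2^{-H}$. Otherwise, positive return requires it to equal some $x_{j_i}$.

The string $x_{j_i}$ is uniform and independent of the dataset with trajectory $i$ deleted. Evaluate the policy trained on that dataset at the successive prefixes of $x_{j_i}$. The number of next bits it predicts correctly is $\mathrm{Binomial}(H,1/2)$. By Hoeffding's inequality, this number reaches $3H/4$ with probability at most $e^{-H/8}$.

If the test episode is $x_{j_i}$, every $1$-stable step is such a correct prediction. A union bound over $i$ proves the stated bound on average over the strings, and hence for some choice of them. ∎
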